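# A large-step weighted center method for convex programs with many constraints under the Relative Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with $m$ variables, $n$ constraints and a bounded feasible region that satisfy the Relative Lipschitz Condition with constant $M$. Let $\kappa=1+M\sqrt{2n+1}$. From a centered starting point, the large-step method of den Hertog, Roos and Terlaky reaches accuracy $\epsilon$ in $O((n+\kappa^2)|\ln\epsilon|)$ iterations, and short-step methods need $O((\sqrt n+\kappa)|\ln\epsilon|)$.

Under the same assumptions we give a deterministic large-step method that needs $(\sqrt m+\kappa^{9/2})|\ln\epsilon|$ Newton-type iterations, up to a power of $\ln(2mn\kappa)$. Thus the dimension replaces the number of constraints, and the Lipschitz constant enters additively. This is an improvement when $n$ is much larger than $m$ and $\kappa$ is moderate. We also show that, if centering problems with explicit quadratic constraints are admitted as subproblems, then $O(\kappa\ln(2n)|\ln\epsilon|)$ evaluations of the derivatives suffice in any dimension.

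**Key words.** convex programming, method of centers, Relative Lipschitz Condition, Lewis weights

**AMS subject classification.** 90C25, 90C51

## 1. Introduction

Den Hertog, Roos and Terlaky [6] studied the method of centers under Jarre's Relative Lipschitz Condition [9]. They proved the bound $O((1+M)^2n|\ln\epsilon|)$ for a fixed updating factor, and $O((1+M)^2\sqrt n|\ln\epsilon|)$ for a factor of order $1/\sqrt n$. For thrice differentiable data, the theory of Nesterov and Nemirovskii [12] lowers this to $O((1+M)\sqrt n|\ln\epsilon|)$.

These bounds are best read in terms of $\kappa$. Repeating every constraint $k$ times divides $M$ by $\sqrt k$ and leaves $M\sqrt n$ unchanged. Section 2 gives a natural family in which $\kappa$ stays bounded as $n$ grows. The best bound above is $O((\sqrt n+\kappa)|\ln\epsilon|)$, and our aim is to remove the term $\sqrt n$.

For explicit conic constraints this is possible. Lee and Sidford [11] solve linear programs in about $\sqrt m|\ln\epsilon|$ iterations. For quadratic constraints Anstreicher [1] obtained $(mn)^{1/4}$ in place of $\sqrt m$. Song and Zhang [13] reached $\sqrt m$, up to logarithms, for linear matrix inequalities. These barriers are built from the coefficient matrices and do not apply to the class of [6], whose functions are known only through two derivatives. For such functions, cutting-plane methods [14] need about $m|\ln\epsilon|$ steps.

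We keep the hypotheses of [6] and a fixed updating factor. Up to logarithms, we prove the bound

$$\left(\sqrt m+\kappa^{3/2}m^{1/3}+\kappa^{13/6}\right)|\ln\epsilon|=O\left((\sqrt m+\kappa^{9/2})|\ln\epsilon|\right).$$

For $\kappa\le m^{1/9}$ this is the bound known for linear programming. No self-concordant barrier for the individual constraints is needed. For $M\ge1$ the bound does not improve on [12].

A second result holds for all $M$ and counts evaluations of the data instead of Newton systems. It replaces $\sqrt n+\kappa$ by at most $\kappa\ln(2n)$, and is never worse than $\sqrt n+\kappa$.

The main method treats the linear parts of the constraints separately from their curvature. The linear parts bound the feasible region in an $\ell_1$-norm, with no loss in $\kappa$. The curvature bounds it in a Euclidean norm, where the loss in $\kappa$ is cheap. A cutting-plane rule exploits both bounds at once.

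Several tools are borrowed:

- Newton steps within a ball where the Hessian is stable, and their acceleration, come from [10] and [3].
- The fixed-point iteration for Lewis weights is that of Cohen and Peng [5].
- Multiplicative reweighting followed by averaging is modeled on [4].
- The cutting-plane rule combines a determinant potential in the spirit of Vaidya [14] with a hyperbolic cosine potential familiar from mistake bounds [8].
- The second result uses quadratic upper models of the constraints, as in [2, 7].

Section 2 fixes the setting and Section 3 states the algorithm. Section 4 contains the lemmas, and Section 5 derives the bounds. The cutting-plane rule is treated in the Appendix.

## 2. Preliminaries

The problem is

$$\text{(CP)}\qquad z^*=\max\{f_0(y): f_i(y)\le0,\ 1\le i\le n\},\qquad y\in\mathbb R^m.$$

The functions $-f_0,f_1,\dots,f_n$ are convex and twice continuously differentiable on the feasible region. This region is bounded, and its interior, where all $f_i<0$, is nonempty. We write $\|h\|_Q=\sqrt{h^TQh}$ for $Q\succeq0$.

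For a lower bound $z$, put $f_i=z-f_0$ for $n<i\le2n$. Let $s_i=-f_i$ and

$$\phi(y,z)=-\sum_{i=1}^{2n}\ln s_i(y).$$

This is the potential of [6] with $q=n$. Its Hessian is $H(y,z)\succ0$, its minimizer is $y(z)$, and its Newton direction is $p(y,z)$.

We assume the Relative Lipschitz Condition of [6] for $z^0\le z<z^*$. For all $i$, all $v$, and all strictly feasible $y,y'$ with $f_0(y)>z$, it reads

$$|v^T(\nabla^2f_i(y')-\nabla^2f_i(y))v|\le M\|y'-y\|_{H(y,z)}\,v^T\nabla^2f_i(y)v. \tag{1}$$

As in [6], we are given $M$ and a pair $(y^0,z^0)$ with

$$\|p(y^0,z^0)\|_{H^0}\le\tau:=\frac1{8(1+2M)},\qquad z^*-z^0\le1/\epsilon,$$

where $H^0=H(y^0,z^0)$. We take $\epsilon\le1/2$. Also as in [6], arithmetic and one-dimensional searches are exact.

*Example.* Suppose that $-\nabla^2f_0\succeq\mu I$, and that (1) holds with $C\|y'-y\|_2$ in place of $M\|y'-y\|_H$. On a bounded region the latter is true for constraints that are sums of exponentials with bounded exponent vectors. Then $H\succeq n\mu I/(z^*-z^0)$. Hence we may take $\kappa\le1+C\sqrt{3(z^*-z^0)/\mu}$, whatever the number of constraints.

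To start the method we add a constraint with index $N=2n+1$, namely

$$f_N(y)=\|y-y^0\|_{H^0}^2-R^2.$$

It only enlarges the Hessian of the potential, so (1) persists. Let $\mathcal K=\{y:s_i(y)>0,\ i\le N\}$, and put

$$\kappa=1+M\sqrt N,\qquad d=m+\kappa^2,\qquad T=\sqrt d+\kappa^{3/2}d^{1/3},$$

$$g_i=\frac{\nabla f_i}{s_i},\qquad G_i=\frac{\nabla^2f_i}{s_i},\qquad H_i=g_ig_i^T+G_i,\qquad \ell_i(x,y)=1-g_i(x)^T(y-x).$$

By convexity, $\ell_i(x,y)\ge s_i(y)/s_i(x)>0$ for $x,y\in\mathcal K$.

Proximity to the central path is replaced by the following notion. A **frame** consists of

- points $x^1,\dots,x^\Lambda\in\mathcal K$, and for each $i$ a choice $x_i$ among them;
- a matrix $B=P+\sum_{j\in J}a_je_je_j^T\succ0$, with $P\succeq0$, $a_j>0$ and $\|e_j\|_*\le1/2$.

Here $\|\cdot\|_*=\|\cdot\|_{B^{-1}}$. Put $S_i=g_i(x_i)g_i(x_i)^T+\kappa^{7/2}G_i(x_i)$. The frame has **size** $A\ge1$ if, for all $y,y'\in\mathcal K$, all $t$ and all $i$,

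$$\frac1N\sum_k\ell_k(x^t,y)\le A, \tag{2}$$

$$S_i\preceq A^2B,\qquad \frac{\kappa^2}N\sum_kS_k\preceq A^2B, \tag{3}$$

$$\sum_ja_j|e_j^T(y-y')|\le Ad,\qquad \|y-y'\|_P^2\le A^2\kappa^{9/2}d. \tag{4}$$

## 3. The algorithm

Fix the updating factor $\theta\in(0,1)$. Constants in $O(\cdot)$ may depend on it. Put

$$A=\frac{108\Lambda^2}{1-\theta},\qquad L=10^4\Lambda A^2,$$

where $\Lambda$ is the least positive integer with $2^\Lambda\ge(LNd)^3$. Then $40\le\Lambda=O(\ln(2mn\kappa))$. Further, put

$$r=\frac1{10\Lambda L},\qquad \alpha=\frac r{AT},\qquad Y=32^\Lambda,\qquad \delta=Y^{-4}.$$

Given a frame of size $A$, let $b=\frac1\Lambda\sum_tx^t$ and

$$\lambda_i(y)=1+\frac{\ell_i(x_i,y)}\kappa,\qquad \rho_i(y)=\frac{\lambda_i(y)\,s_i(x_i)}{160\Lambda\,s_i(y)},\qquad E_i=\lambda_i^2\rho_i^\Lambda.$$

The sets $\mathcal R_t=\{y\in\mathcal K:\rho_i(y)\le t\text{ for all }i\}$ are convex and compact. For weights $w_i>0$ with $d\le\sum w_i\le\Lambda d$, our potential function is

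$$\Psi(y)=\sum_iw_i\ln\frac{s_i(b)}{s_i(y)}+\sum_iE_i(y).$$

Its minimum is denoted by $\Psi^*$.

To minimize $\Psi$ we use the *guessing rule* of Lemma 4.5. It holds a vector $u$, which it revises whenever it receives an answer $q$ with $\|q\|_*=1$.

**Run with target $\gamma$.** Set $x:=b$ and restart the guessing rule. While $\Psi(x)>\gamma+\delta/2$, put $c:=(1-\alpha)x+\alpha b+\frac r2u$ and do one of the following.

- **(a)** If $c\notin\mathcal R_4$, find by a linesearch the last point $c'$ of the segment from $b$ to $c$ that lies in $\mathcal R_4$. Choose $i$ with $\rho_i(c')=4$, put $v:=\nabla\rho_i(c')$, and answer $-v/\|v\|_*$.
- **(b)** If $c\in\mathcal R_4$, use the Newton steps (11) below to find $y$ with $\|y-c\|_B\le r$ such that $v:=\nabla\Psi(y)$ satisfies
$$v^T(y-c)+r\|v\|_*\le\alpha\delta/4. \tag{5}$$
If $\Psi(y)\le(1-\alpha)\Psi(x)+\alpha\gamma+\alpha\delta/4$, set $x:=y$. Otherwise answer $-v/\|v\|_*$.

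The run *fails* if an answer is due with $v=0$, or if the number of answers exceeds $200\Lambda T$.

**Procedure Minimize.** Start with the interval $[-Y,1]$ and the point $b$. Make a run with the midpoint as target. If it fails, keep the upper half of the interval. Otherwise keep the lower half and the point found. Return the kept point once the interval has length at most $\delta/2$.

**Procedure Center.** Set $w_i^1:=d/N$. For $t=1,\dots,\Lambda$ do the following, with the old frame in use throughout.

1. Obtain a new point $x^t$ from Minimize with weights $w^t$. In steps 2 and 3, $g_i$ and $G_i$ are evaluated at this point.
2. Let $B(\pi)=\sum_iw_i^t(g_ig_i^T/\pi_i+\kappa^{7/2}G_i)$. Starting from $\pi_i=1$, iterate $\pi_i^+=\max\{1,\|g_i\|_{B(\pi)^{-1}}\}$ until $\pi^+\le2\pi$. Put $\pi^t:=\pi$ and $B_t:=B(\pi)$.
3. Put $w_i^{t+1}:=w_i^t\left(\pi_i^t+\kappa^{7/2}\operatorname{tr}(B_t^{-1}G_i)\right)$.

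The new frame consists of the new points. For each $i$ we take $x_i=x^t$ for some $t$ with $w_i^{t+1}\le2w_i^t$. Its matrix is $B=\sum_tB_t$, decomposed by

$$P=\kappa^{7/2}\sum_{i,t}w_i^tG_i(x^t),\qquad a_{(i,t)}=16w_i^t\pi_i^t,\qquad e_{(i,t)}=\frac{g_i(x^t)}{4\pi_i^t}.$$

**Algorithm**

*Input:* $M$, $\theta$, $\epsilon$, and $(y^0,z^0)$ as in Section 2.

1. Set $z:=z^0$ and $R:=1$. Take the frame with all $x^t=y^0$, $J=\emptyset$ and $P=\kappa^{11/2}H^0$.
2. While $R<50(n+\kappa)$, call Center and then set $R:=2R$.
3. Call Center, and let $y$ be the point $x^t$ with the smallest objective value.
4. If $12\Lambda(f_0(y)-z)\le\epsilon$, return $y$. Otherwise set $z:=z+\theta(f_0(y)-z)$ and go to step 3.

A call of Center is an *outer iteration*. An *inner iteration* is one Newton step, one step (a), or one update of the weights.

## 4. Preliminary lemmas

The lemmas serve the following purposes.

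- Lemmas 4.1 and 4.2 compare Hessians and slacks along a segment.
- Lemmas 4.3 and 4.4 locate the level sets of $\Psi$ and show that its Hessian is stable there.
- Lemmas 4.5 and 4.6 bound the work of Minimize.
- Lemmas 4.7 and 4.8 show that a frame of size $A$ is always available.

The first two lemmas apply both with and without constraint $N$. In them, $\phi$ and $\mathcal K$ refer to the system chosen.

**LEMMA 4.1.** *Let $x,y\in\mathcal K$, $y_t=x+t(y-x)$, $\varphi(t)=\phi(y_t)$ and $F_t=\nabla^2f_i(y_t)$.*

*(a) If $\varphi'(\frac34)-\varphi'(\frac14)\le V$, then $F_s\preceq(4+6M\sqrt V)\int_{1/4}^{3/4}F_t\,dt$ for all $s\in[0,1]$.*

*(b) If $\varphi'(\frac12)-\varphi'(0)\le V$, then $F_1\preceq3(2+M^2V)F_0$.*

*Proof.* Condition (1) gives

$$F_s\preceq\left(1+M|s-t|\sqrt{\varphi''(t)}\right)F_t. \tag{6}$$

(a) The set of $t\in[\frac14,\frac34]$ with $\varphi''(t)\le4V$ has measure at least $\frac14$. Integrate (6) over this set, using $|s-t|\le\frac34$.

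(b) Let $t_0=\min\{\frac12,1/(M^2V)\}$. By Cauchy–Schwarz, $M\int_0^{t_0}\sqrt{\varphi''}\le M\sqrt{t_0V}\le1$. Multiplying (6) along ever finer partitions gives $F_t\preceq eF_0$ for $t\le t_0$.

Some $t\le t_0$ has $\varphi''(t)\le V/t_0$. For this $t$,

$$M\sqrt{\varphi''(t)}\le\max\{M\sqrt{2V},M^2V\}\le1+M^2V.$$

Now apply (6) with $s=1$. □

**LEMMA 4.2.** *Let $x,y\in\mathcal K$, $h=y-x$ and $\ell=\ell_i(x,y)$. Then*

*(a) $\|h\|_{G_i(x)}^2\le80\kappa\ell$;*

*(b) $s_i(y_t)/s_i(x)\ge\frac{1-t}{40}\left(1+\ell_i(x,y_t)/\kappa\right)$ for $0\le t\le1$.*

*If, moreover, $x$ satisfies (2) in place of $x^t$, then*

*(c) $\nabla^2f_i(y)\preceq6A\kappa^2\nabla^2f_i(x)$;*

*(d) $|(\nabla f_i(y)-\nabla f_i(x))^Tv|\le9\sqrt{A\ell}\,\kappa^{5/4}s_i(x)\|v\|_{G_i(x)}$ for all $v$.*

*Proof.* Positivity of $\ell_k(y_t,x)$ and $\ell_k(y_t,y)$ gives $-N/t\le\varphi'(t)\le N/(1-t)$. So Lemma 4.1(a) applies with $V=8N$. Put

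$$a(t)=\frac{h^TF_th}{s_i(x)},\qquad \bar a=\max_{[0,1]}a,\qquad I=\int_{1/4}^{3/4}a,\qquad D=\int_0^1(1-t)a(t)\,dt.$$

Then $\bar a\le20\kappa I$. Taylor's formula gives $D=\ell-s_i(y)/s_i(x)$. Since $I\le4D\le4\ell$, we have $\bar a\le80\kappa\ell$, which proves (a).

The function $\sigma(t)=s_i(y_t)/s_i(x)$ has $\sigma''=-a$. Hence

$$\sigma(t)=1-t+t\sigma(1)+\int_0^1\min(s,t)\,(1-\max(s,t))\,a(s)\,ds\ \ge\ 1-t+t\sigma(1)+\tfrac14t(1-t)I.$$

Now $I\ge\bar a/(20\kappa)\ge D/(10\kappa)$ and $\ell=\sigma(1)+D$. Thus $\sigma(t)\ge(1-t)(1+t\ell/(40\kappa))$. Since $\ell_i(x,y_t)\le1+t\ell$, this proves (b).

Under (2) we have $\varphi'(0)\ge N-AN$. Lemma 4.1(b) with $V=2AN$ then gives (c).

Finally, $0\le a\le\bar a$ implies $D\ge(\int_0^1a)^2/(2\bar a)$, so that $\int_0^1a\le13\sqrt\kappa\,\ell$. By Cauchy–Schwarz, and by (c) at each $y_t$,

$$\left(\int_0^1h^TF_tv\,dt\right)^2\le13\sqrt\kappa\,\ell\cdot6A\kappa^2\,s_i(x)^2\|v\|_{G_i(x)}^2.$$

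This proves (d). □

In Lemmas 4.3, 4.4, 4.6 and 4.7, a frame of size $A$ is given. We have $\|h\|_B^2\le\|h\|_P^2+\|h\|_B\sum a_j|e_j^Th|$. So (4) implies

$$\|y-y'\|_B\le2Ad^2\le2^\Lambda\qquad(y,y'\in\mathcal K). \tag{7}$$

**LEMMA 4.3.** *The functions $E_i$ and $\Psi$ are convex on $\mathcal K$. On $\frac12(b+\mathcal K)$ we have $\sum E_i\le1$; in particular $\Psi(b)\le1$. If $\Psi(y)\le1$, then $y\in\mathcal R_2$. On $\mathcal R_8$ we have $\sum E_i\le16^\Lambda$ and $|\Psi|\le Y$.*

*Proof.* The function $E_i$ is a constant multiple of $\lambda_i^{\Lambda+2}s_i^{-\Lambda}$. With $\zeta=(\nabla\lambda_i^Tv/\lambda_i,\ g_i^Tv)^T$, differentiation gives

$$\frac{v^T\nabla^2E_iv}{E_i}=\zeta^T\begin{pmatrix}(\Lambda+2)(\Lambda+1)&\Lambda(\Lambda+2)\\ \Lambda(\Lambda+2)&\Lambda(\Lambda+1)\end{pmatrix}\zeta+\Lambda\|v\|_{G_i}^2.$$

The matrix has determinant $\Lambda(\Lambda+2)$ and trace $2(\Lambda+1)^2$. Its eigenvalues therefore lie in $[\frac13,8\Lambda^2]$. This proves convexity, and also

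$$\tfrac13Z\preceq\nabla^2\Psi\preceq8\Lambda^2Z,\qquad Z:=\sum_i\left[(w_i+E_i)H_i+E_i\frac{\nabla\lambda_i\nabla\lambda_i^T}{\lambda_i^2}\right]. \tag{8}$$

By (2), $1\le\lambda_i\le2NA$, and so $\sum\lambda_i^2\le2^\Lambda$. A point of $\frac12(b+\mathcal K)$ is a convex combination of $x_i$, with weight $1/(2\Lambda)$, and a point of $\mathcal K$. Lemma 4.2(b) gives $\rho_i\le\frac12$ there. Both bounds on $\sum E_i$ follow.

We have $s_i(b)\ge s_i(x_i)/\Lambda$, and $s_i\le NA\,s_i(x_i)$ on $\mathcal K$. Hence $\ln(s_i(b)/s_i(y))$ is at least $-\Lambda$ on $\mathcal K$. On $\mathcal R_8$ it is at most $\ln(1280\Lambda NA)\le\Lambda$. This gives $|\Psi|\le Y$ on $\mathcal R_8$. It also shows that $\Psi(y)\le1$ forces $\rho_i^\Lambda\le E_i\le1+\Lambda^2d\le2^\Lambda$. □

**LEMMA 4.4.** *Let $y\in\mathcal R_4$ and $\|y'-y\|_B\le r$. Then $y'\in\mathcal R_8$ and $\rho_i(y')\le2\rho_i(y)$ for all $i$. Moreover, with $\Theta=144\Lambda^2$,*

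$$\Theta^{-1}\nabla^2\Psi(y)\preceq\nabla^2\Psi(y')\preceq\Theta\nabla^2\Psi(y),\qquad \nabla^2\Psi(y')\preceq YB.$$

*Proof.* Let $x\in\mathcal R_8$. Then $s_i(x_i)/s_i(x)\le1280\Lambda/\lambda_i(x)$. Also $\sqrt{\ell_i(x_i,x)}/\lambda_i(x)\le\sqrt\kappa/2$. Parts (d) and (c) of Lemma 4.2 now give

$$|g_i(x)^Tv|\le1280\Lambda\left(|g_i(x_i)^Tv|+\tfrac92\sqrt A\,\kappa^{7/4}\|v\|_{G_i(x_i)}\right),$$

$$G_i(x)\preceq1280\Lambda\cdot6A\kappa^2\,G_i(x_i).$$

Thus $H_i(x)\preceq25A(1280\Lambda)^2S_i$. By (3), on $\mathcal R_8$,

$$\|v\|_{H_i(x)}\le L\|v\|_B,\qquad M\|v\|_{H(x,z)}\le L\|v\|_B,\qquad \frac{|\nabla\lambda_i^Tv|}{\lambda_i}\le L\|v\|_B. \tag{9}$$

Follow the segment from $y$ to $y'$. As long as it stays in $\mathcal R_8$, the quantities $\ln s_i$ and $\ln\lambda_i$ change by at most $Lr=1/(10\Lambda)$. So $\rho_i$ and $E_i$ change by factors less than 2. Since $\mathcal R_8$ is a compact subset of $\mathcal K$, the whole segment stays in $\mathcal R_8$.

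By (1) and (9), $\nabla^2f_i\preceq1.1\,\nabla^2f_i(y)$ on the segment. Hence

$$|(\nabla f_i(y')-\nabla f_i(y))^Tv|\le0.11\,s_i(y)\|v\|_{G_i(y)}.$$

It follows that $H_i(y')\preceq3H_i(y)$. The same holds with $y$ and $y'$ exchanged. So $Z$ changes by a factor of at most 6, and (8) gives the comparison of the Hessians.

Finally, (8), (9) and Lemma 4.3 give $\nabla^2\Psi\preceq32\Lambda^2L^216^\Lambda B\preceq YB$ on $\mathcal R_8$. □

The next lemma is proved in the Appendix. Its bound is quadratic in the Euclidean part of the frame, but nearly linear in the $\ell_1$ part.

**LEMMA 4.5.** *There is a deterministic rule that computes a guess $u_{k+1}$ from the answers $q_1,\dots,q_k$, with the following property. If $u^*$ satisfies $q_l^T(u^*-u_l)\ge2$ for all $l\le k$, then*

$$k\le25\|u^*\|_P^2+50\ln(1+4\|u^*\|_B)\sum_ja_j|e_j^Tu^*|.$$

*A guess costs $O\big((|J|+(k+m)\ln(2+km))\,m^2\big)$ operations.*

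**LEMMA 4.6.** *Minimize takes $O(\Lambda^{15}T)$ inner iterations. It returns $x\in\mathcal K$ with*

$$\sum_iw_i\ell_i(x,y)\le4\sum_iw_i\qquad\text{for all }y\in\mathcal K. \tag{10}$$

*Proof.* We first show how to obtain (5). Let $S=\nabla^2\Psi(c)$ and $y_0=c$, and iterate

$$y_{k+1}=\arg\min\left\{\nabla\Psi(y_k)^T(y-y_k)+\tfrac\Theta2\|y-y_k\|_S^2:\ \|y-c\|_B\le r\right\}. \tag{11}$$

Let $\bar y$ minimize $\Psi$ on the ball. Compare $y_{k+1}$ with $y_k+\Theta^{-2}(\bar y-y_k)$. By Lemma 4.4, the error $\varepsilon_k=\Psi(y_k)-\Psi(\bar y)$ satisfies $\varepsilon_{k+1}\le(1-\Theta^{-2})\varepsilon_k$. Also $\varepsilon_0\le2Y$.

At $y_k$, the left side of (5) is the maximum of $\nabla\Psi(y_k)^T(y_k-y)$ over the ball. Moving a fraction $t$ toward the maximizer shows that it is at most $\varepsilon_k/t+tY$. Take $t=\alpha\delta/(8Y)$. Then (5) holds after $O(\Theta^2\Lambda)=O(\Lambda^5)$ steps.

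Next we count the steps of a run. While the run lasts, $\alpha\delta/4\le\frac\alpha2(\Psi(x)-\gamma)$. So each change of $x$ multiplies $\Psi(x)-\gamma$ by at most $1-\alpha/2$. Hence $\Psi(x)\le1$ throughout, and $x$ changes $O(\Lambda/\alpha)=O(\Lambda^9T)$ times. There are $O(\Lambda T)$ answers per run and $O(\Lambda)$ runs. This gives the iteration count.

We now show that a run with $\gamma\ge\Psi^*$ does not fail. Let $\hat y$ minimize $\Psi$, and put

$$u^*=\frac{2\alpha}r(\hat y-b),\qquad \tilde y=(1-\alpha)x+\alpha\hat y.$$

Then $\tilde y-c=\frac r2(u^*-u)$. We claim that whenever an answer is due, $v\ne0$ and

$$v^T(\tilde y-c)+r\|v\|_*\le0. \tag{12}$$

In case (a), $v$ is a positive multiple of the gradient at $c'$ of the convex function $s_i(x_i)\lambda_i-640\Lambda s_i$. This function is zero at $c'$, negative at $b$, and nonpositive on $\mathcal R_4$. So $v\ne0$ and $v^T(c-c')\ge0$. Since $\Psi(\tilde y)\le1$, Lemmas 4.3 and 4.4 show that the ball of radius $r$ around $\tilde y$ lies in $\mathcal R_4$. Thus $v^T(\tilde y-c')+r\|v\|_*\le0$, and (12) follows.

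In case (b), convexity and (5) give

$$(1-\alpha)\Psi(x)+\alpha\gamma\ge\Psi(\tilde y)\ge\Psi(y)+v^T(\tilde y-c)+r\|v\|_*-\alpha\delta/4.$$

Since the test on $\Psi(y)$ was not met, (12) holds strictly. In particular $v\ne0$.

By (12), every answer satisfies $q^T(u^*-u)\ge2$. By (4) and (7),

$$\|u^*\|_P^2\le\frac{4\kappa^{9/2}d}{T^2}\le4T,\qquad \sum_ja_j|e_j^Tu^*|\le\frac{2d}T\le2T,\qquad \|u^*\|_B\le2^\Lambda.$$

Lemma 4.5 then allows at most $200\Lambda T$ answers. So the run does not fail.

The bisection therefore returns $x$ with $\Psi(x)\le\min\{1,\Psi^*+\delta\}$. For $y'\in\mathcal K$ and $t=Y^{-3}$, inequality (7) and Lemma 4.4 give

$$-\delta\le t\,\nabla\Psi(x)^T(y'-x)+\tfrac12t^2Y^3.$$

Hence $\nabla\Psi(x)^T(y'-x)\ge-1$. Take $y'=\frac12(b+y)$. By Lemma 4.3,

$$\sum_i\nabla E_i(x)^T(y'-x)\le\sum_iE_i(y')\le1.$$

Consequently $\sum w_i\ell_i(x,y')\le\sum w_i+2$. Now (10) follows from $\ell_i(x,y)\le2\ell_i(x,y')$ and $\sum w_i\ge2$. □

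**LEMMA 4.7.** *Center is well defined and returns a frame of size $36\Lambda^2$. For this frame, the left side of (2) is at most $4\Lambda$.*

*Proof.* The map $\pi\mapsto\pi^+$ is monotone. Multiplying $\pi$ by $s\ge1$ multiplies $\pi^+$ by at most $\sqrt s$. So the map halves distances in the metric $\max_i|\ln(\pi_i/\pi_i')|$.

The iterates increase, and the first step has length at most $\frac12\ln N$, because $w_i^t\ge1/N$. Step 2 thus ends after $O(\ln\Lambda)$ repetitions, with $\pi\le\pi^+\le2\pi$. In particular $\|e_{(i,t)}\|_*\le\frac12$.

If $\pi_i^t>1$, then $\pi_i^t\le\|g_i\|_{B_t^{-1}}^2/\pi_i^t$. Therefore

$$\sum_iw_i^{t+1}\le\sum_iw_i^t+\operatorname{tr}(B_t^{-1}B_t)=\sum_iw_i^t+m.$$

So $d\le\sum_iw_i^t\le td$, as Minimize requires. Moreover $w_i^{\Lambda+1}/w_i^1\le(\Lambda+1)N\le2^\Lambda$. Hence for each $i$ some $t$ has $w_i^{t+1}\le2w_i^t$.

For this $t$ we have $\pi_i^t\le2$, $\|g_i\|_{B_t^{-1}}\le4$ and $\kappa^{7/2}G_i\preceq B_t$. Thus $S_i\preceq17B$. Since $w_i^t\ge\kappa^2/N$, the matrix $\frac{\kappa^2}NS_i$ is at most twice the $i$th term of $B_t$. This proves (3).

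By (10), $\sum_iw_i^t\ell_i(x^t,y)\le4\Lambda d$. As $w_i^t\ge d/N$, the left side of (2) is at most $4\Lambda$.

Next, $|g_i(x^t)^T(y-y')|\le\ell_i(x^t,y)+\ell_i(x^t,y')$, so the first sum in (4) is at most $32\Lambda^2d$. Finally, Lemma 4.2(a) gives

$$\|y-y'\|_P^2\le2\kappa^{7/2}\cdot80\kappa\sum_{i,t}w_i^t\left(\ell_i(x^t,y)+\ell_i(x^t,y')\right)\le1280\Lambda^2\kappa^{9/2}d.\qquad\square$$

**LEMMA 4.8.** *Every call of Center receives a frame of size $A$. From step 3 of the Algorithm on, constraint $N$ is redundant.*

*Proof.* Initially $\sum_{i\le N}H_i(y^0)=3H^0$, and $\|y-y^0\|_{H^0}<1$ on $\mathcal K$. So (2)–(4) hold with size 2.

Suppose that $R$ is doubled. If $y$ is in the new region, then $y'=\frac12(y+y^0)$ is in the old one. Thus differences of points in (4) at most double. The old functions satisfy $\ell_i(x^t,y)\le2\ell_i(x^t,y')$. The new $\ell_N$ is a convex combination of 1 and the old $\ell_N$, and $S_N$ decreases. So the size at most triples.

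Suppose that $z$ is raised. The region shrinks, and the objective slack at each $x^t$ keeps at least the fraction $1-\theta$ of its value. For $n<i\le2n$, the quantity $\ell_i$ therefore grows by a factor of at most $(1-\theta)^{-1}$, and $S_i$ by at most $(1-\theta)^{-2}$. In both cases Lemma 4.7 shows that the size stays at most $A$.

For the last claim, let $y$ satisfy the first $2n$ constraints strictly for $z=z^0$. Put $h=y-y^0$ and $\sigma=\sum_{i\le2n}\ell_i(y^0,y)$. The starting condition gives $\sigma\le2n+\|h\|_{H^0}/8$. Lemma 4.2(a), applied without constraint $N$, gives

$$\|h\|_{H^0}^2\le2n+\sigma^2+80\kappa\sigma.$$

So $\|h\|_{H^0}\le\sqrt{2n}+\sigma+40\kappa$, whence $\|h\|_{H^0}<50(n+\kappa)$. □

## 5. Convergence analysis

The assumptions of Section 2 are in force throughout. We bound the outer iterations first, and then the inner ones.

**THEOREM 5.1.** *After $O(\Lambda^2|\ln\epsilon|)$ outer iterations, the Algorithm returns a strictly feasible $y$ with $z^*-f_0(y)\le\epsilon$.*

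*Proof.* Step 2 makes $O(\Lambda)$ calls. At least a third of the $N$ constraints are copies of the objective constraint. So in step 3, Lemmas 4.7 and 4.8 give

$$z^*-z\le12\Lambda(f_0(y)-z).$$

This justifies the stopping test. It also shows that each update multiplies $z^*-z$ by at most $1-\theta/(12\Lambda)$. The test is met once $z^*-z\le\epsilon/(12\Lambda)$, which takes $O(\Lambda\ln(12\Lambda/\epsilon^2))$ updates. □

**THEOREM 5.2.** *An outer iteration consists of $O(\Lambda^{16}T)$ inner iterations. Each of these needs the functions and their first two derivatives at $O(1)$ points, $O(1)$ one-dimensional searches, and $O(\Lambda^2(n+m+T)m^2)$ further operations.*

*Proof.* Center calls Minimize $\Lambda$ times, so the count follows from Lemmas 4.6 and 4.8. The matrices in (11) and in the weight update are formed and factored in $O(nm^2+m^3)$ operations each. After a reduction to tridiagonal form, (11) is a search for a single multiplier. The cost of a guess is given by Lemma 4.5, with $|J|\le N\Lambda$ and $k=O(\Lambda T)$. □

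Young's inequality gives $\kappa^{3/2}m^{1/3}\le\kappa^{9/2}+\sqrt m$. Multiplying the two counts, we obtain the main result.

**THEOREM 5.3.** *For every fixed $\theta\in(0,1)$, the Algorithm finds an $\epsilon$-optimal solution of (CP) in*

$$O\left(\left(\sqrt m+\kappa^{3/2}m^{1/3}+\kappa^{13/6}\right)\ln^{18}(2mn\kappa)\,|\ln\epsilon|\right)$$

*inner iterations. The first factor is $O(\sqrt m+\kappa^{9/2})$.*

If only evaluations of the data are counted, the term $\sqrt m$ disappears as well. We drop constraint $N$ and return to the outer loop of [6], with $\theta=1/(2\kappa)$.

Let $\bar y$ satisfy $\|p(\bar y,z)\|_H\le\tau$. Stop if $4(f_0(\bar y)-z)\le\epsilon$. Otherwise put $z'=z+\theta(f_0(\bar y)-z)$ and $Q_i=200\nabla^2f_i(\bar y)$. Starting from $x=\bar y$, and with the lower bound $z'$, repeatedly replace $x$ by a minimizer of

$$\hat\phi(y)=-\sum_{i=1}^{2n}\ln(-\hat f_i(y)),\qquad \hat f_i(y)=f_i(x)+\nabla f_i(x)^T(y-x)+\tfrac12\|y-x\|_{Q_i}^2.$$

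Do this $1+\lceil10^6\ln(1820\chi^2)\rceil$ times, where $\chi=(1+2M)\sqrt n/\kappa\in[1,2\sqrt n]$. The result is the next $\bar y$.

Such a step is a centering problem with known quadratic constraints. It costs more than a Newton step, but needs no further evaluations.

**THEOREM 5.4.** *This variant finds an $\epsilon$-optimal solution of (CP). It evaluates the Hessians at $O(\kappa|\ln\epsilon|)$ points, and the functions and gradients at $O(\kappa\ln(2\chi)|\ln\epsilon|)$ points.*

*Proof.* Write $\Delta(y,z)=\phi(y,z)-\phi(y(z),z)$. We use the following facts from [6, Lemmas 4.3–4.5], in which $H=H(y,z)$.

- If $\|p(y,z)\|_H\le\tau$, then $\|y-y(z)\|_H\le\frac52\tau$ and $\Delta(y,z)\le4\tau^2$.
- If $\|p(y,z)\|_H\ge\tau$, then $\Delta(y,z)\ge1/(140(1+2M)^2)$.

Put $V_0=n/\kappa^2$. Then $M^2V_0\le\frac12$ and $\Delta(\bar y,z)\le\min\{V_0,\frac1{16}\}$.

Let $u_i=s_i(y)/s_i(y(z))$, with slacks taken at level $z$, and let $u(y)$ be this ratio for the objective. Stationarity of $y(z)$ gives $\sum u_i\le2n$. Hence $u\le2$ and

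$$\Delta(y,z)\ge n(u-1-\ln u)\ge n(u-1)^2/4. \tag{13}$$

In particular $u(\bar y)\ge\frac12$, and so $z^*-z\le4(f_0(\bar y)-z)$. This justifies the stopping test and bounds the number of updates by $O(\kappa|\ln\epsilon|)$. It remains to show that each inner loop restores $\|p\|_H\le\tau$.

Let $\mathcal S=\{y:\phi(y,z')\le\phi(\bar y,z')\}$. For $y\in\mathcal S$, using (13),

$$\begin{aligned}
0\le\phi(\bar y,z')-\phi(y,z')&=\Delta(\bar y,z)-\Delta(y,z)+n\ln\frac{1-\theta u(\bar y)/u(y)}{1-\theta}\\
&\le V_0-\Delta(y,z)+4n\theta\,|u(y)-u(\bar y)|\\
&\le5V_0-\Delta(y,z)+4\sqrt{V_0\Delta(y,z)}\\
&\le13V_0-\tfrac12\Delta(y,z).
\end{aligned}$$

Thus $\Delta(\cdot,z)\le26V_0$ and $\Delta(\cdot,z')\le13V_0$ on $\mathcal S$.

Apply Lemma 4.1(b) at level $z$, on the segment from $y(z)$ to $y\in\mathcal S$, with $V=52V_0$. Together with (1) at $\bar y$, it gives

$$\nabla^2f_i(y)\preceq84\nabla^2f_i(y(z))\preceq Q_i.$$

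So $\phi(\cdot,z')\le\hat\phi$ on $\mathcal S$ whenever $x\in\mathcal S$.

Every $y$ with $\hat\phi(y)<\hat\phi(x)$ then lies in $\mathcal S$. Indeed, the segment from $x$ to $y$ enters $\mathcal S$, since both functions have the same gradient at $x$. At its last point in $\mathcal S$ we have $\phi\le\hat\phi<\phi(x,z')$. That point is interior to $\mathcal S$, so it must be $y$.

Now let $h=y(z')-x$ and $D_i=f_i(x+h)-f_i(x)-\nabla f_i(x)^Th$. We apply Lemma 4.1 twice at level $z'$.

- Part (b), from $y(z')$ to $\bar y$ with $V=26V_0$, gives $\nabla^2f_i(\bar y)\preceq45\nabla^2f_i(y(z'))$.
- Part (a), from $x$ to $y(z')$ with $V=104V_0$, gives $h^T\nabla^2f_i(y(z'))h\le192D_i$.

Hence $\frac t2\|h\|_{Q_i}^2\le D_i$ for $t=10^{-6}$. This means that

$$\hat f_i(x+th)\le(1-t)f_i(x)+tf_i(y(z')).$$

By concavity of the logarithm, each step multiplies $\Delta(x,z')$ by at most $1-10^{-6}$. The prescribed number of steps brings it from $13V_0$ to below $1/(140(1+2M)^2)$, as required. □

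*Remark 1.* Theorem 5.3 improves on both [12] and cutting-plane methods when $T$ is polynomially smaller than $\min\{\sqrt n,m\}$ and $n$ is polynomial in $m$. An inner iteration then has the arithmetic cost of a Newton step, up to logarithms. For example, let $n=m^2$ and $\kappa\le m^{1/9}$. Up to logarithms, the large-step bound of [6] is $m^2$, the bounds of [12] and [14] are $m$, and ours is $\sqrt m$.

*Remark 2.* Since $\kappa\ln(2\chi)=O((1+M)\sqrt n)$, the number of evaluations in Theorem 5.4 never has larger order than in [12]. It has smaller order whenever $n\to\infty$ and $M\to0$.

*Remark 3.* The constants and logarithmic powers are large, and we make no claim of practical efficiency. We do not know whether $\sqrt m+\kappa^{9/2}$ can be lowered to $\sqrt m+\kappa$.

## Appendix: Proof of Lemma 4.5

Choose coordinates in which $B=I$, so that $\|q_l\|=1$ and $\|e_j\|\le\frac12$. The rule keeps multipliers $\mu_1,\dots,\mu_k>0$. Put

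$$\gamma_l=q_l^Tu_l,\qquad \xi=\sum_l\mu_lq_l,\qquad c_j=a_j\cosh(e_j^T\xi),$$

$$\omega(\xi)=\tfrac12\|\xi\|_P^2+\sum_j(c_j-a_j),\qquad \Sigma=\nabla^2\omega(\xi)=P+\sum_jc_je_je_j^T\succeq I.$$

For $v\in\mathbb R^k_{>0}$, let $C(v)=\Sigma^{-1}+\sum_l\mu_l^2q_lq_l^T/v_l$. Define

$$W(\mu,c)=\min_{v>0}\Big\{\ln\det\Sigma+\ln\det C(v)+\sum_lv_l\Big\},\qquad \Pi=\sum_l\mu_l\gamma_l-\omega(\xi)+W(\mu,c).$$

Initially $\Pi=0$. We bound $\Pi$ from above, and show that each answer raises it by at least $1/50$.

*The upper bound.* Taking $v=\mu$ gives

$$W\le\operatorname{tr}(\Sigma-I)+2\sum_l\mu_l\le\tfrac12\sum_j(c_j-a_j)+2\sum_l\mu_l.$$

The hypothesis gives $\sum\mu_l\gamma_l\le\xi^Tu^*-2\sum\mu_l$. Expand $\xi^Tu^*$ by means of $I=P+\sum a_je_je_j^T$. We use the inequality

$$st-\tfrac12(\cosh s-1)\le|t|\operatorname{arsinh}(2|t|)\le|t|\ln(1+4|t|).$$

It yields

$$\Pi\le\tfrac12\|u^*\|_P^2+\ln(1+4\|u^*\|)\sum_ja_j|e_j^Tu^*|. \tag{14}$$

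*Properties of $W$.* Let $U=[q_1,\dots,q_k]$. Then

$$\det\Sigma\,\det C(v)=\det\left(I+\operatorname{diag}(\mu_l^2/v_l)\,U^T\Sigma U\right).$$

By expansion in principal minors and the Cauchy–Binet formula, this is a polynomial with nonnegative coefficients in the $c_j$ and the $\mu_l^2/v_l$. The function minimized in $W$ is therefore jointly convex in $(\ln\mu,\ln c,\ln v)$.

It is stationary in $v$ exactly when $v_l=\mu_l\|q_l\|_{C(v)^{-1}}$ for all $l$. As in Lemma 4.7, the right side defines a map that halves logarithmic distances. So there is a unique minimizer $\bar v$. With $\bar C=C(\bar v)$ we have $\sum\bar v_l=\operatorname{tr}(I-\bar C^{-1}\Sigma^{-1})\le m$. Joint convexity gives

$$W(\mu',c')\ge W(\mu,c)+2\sum_l\bar v_l\ln\frac{\mu_l'}{\mu_l}+\sum_j\bar\sigma_j\ln\frac{c_j'}{c_j}, \tag{15}$$

where $\bar\sigma_j=c_je_j^T(\Sigma^{-1}-\Sigma^{-1}\bar C^{-1}\Sigma^{-1})e_j\ge0$.

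*The rule.* By fixed-point iteration, find $v$ with $|\ln(v_l/\bar v_l)|\le1/(1000m)$. Put $C=C(v)$, and define $\sigma_j$ like $\bar\sigma_j$, with $C$ in place of $\bar C$. Then

$$\sum_l|v_l-\bar v_l|\le0.002,\qquad \sum_j|\sigma_j-\bar\sigma_j|\le0.002. \tag{16}$$

The next guess is the solution $u$ of

$$Cu=\sum_l(\mu_l\gamma_l+2v_l)\frac{\mu_l}{v_l}q_l+\Sigma^{-1}\Big(\nabla\omega(\xi)-\sum_j\sigma_j\tanh(e_j^T\xi)\,e_j\Big). \tag{17}$$

On receiving the answer $q$, put $\eta=1/16$ and

$$t=\frac\eta{\|q\|_{C^{-1}}},\qquad h=tC^{-1}q,\qquad \beta_l=-\frac{\mu_lq_l^Th}{v_l}.$$

The new multipliers are $\mu_l'=\mu_l(1+\beta_l)$ for $l\le k$, and $\mu_{k+1}'=t$.

*The increase of $\Pi$.* We have $\|h\|_C=\eta$ and $|\beta_l|\le1.01\eta$. The vector $\xi$ changes by $\zeta=Ch-(C-\Sigma^{-1})h=\Sigma^{-1}h$, and

$$\|\zeta\|_\Sigma^2+\sum_lv_l\beta_l^2=\eta^2.$$

Thus $\|\zeta\|\le\eta$, and each $c_j$ changes by a factor of at most $e^\eta$. Consequently

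$$\omega(\xi+\zeta)\le\omega(\xi)+\nabla\omega(\xi)^T\zeta+\|\zeta\|_\Sigma^2.$$

Also $\ln(1+\beta_l)\ge\beta_l-\beta_l^2$ and $\ln(c_j'/c_j)\ge\tanh(e_j^T\xi)\,e_j^T\zeta$.

For the moment, leave the new multiplier out of $W$ only. By (15) and (16), the change in $\Pi$ is at least

$$tq^Tu+\sum_l(\mu_l\gamma_l+2v_l)\beta_l-\Big(\nabla\omega(\xi)-\sum_j\sigma_j\tanh(e_j^T\xi)\,e_j\Big)^T\zeta-2\eta^2-\frac\eta{100}.$$

Since $tq^Tu=h^TCu$, the first three terms cancel by (17).

It remains to show that including the new multiplier raises $W$ by at least $\eta/2$. Let $\hat C$ be the optimal matrix for the multipliers $\hat\mu=(\mu_1',\dots,\mu_k',t/2)$ and for $c'$. It is a fixed point of

$$\mathcal T(X)=(\Sigma')^{-1}+\sum_{l\le k+1}\hat\mu_l\frac{q_lq_l^T}{\|q_l\|_{X^{-1}}}.$$

This map is monotone and satisfies $\mathcal T(sX)\preceq\sqrt s\,\mathcal T(X)$ for $s\ge1$. Also $\mathcal T(\bar C)\preceq(e^\eta+\eta)\bar C\preceq\frac54\bar C$.

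Let $s\ge1$ be least with $\hat C\preceq s\bar C$. Then $\hat C=\mathcal T(\hat C)\preceq\frac54\sqrt s\,\bar C$, so $\sqrt s\le\frac54$. The optimal $v_{k+1}$ for $\hat\mu$ is therefore $\frac t2\|q\|_{\hat C^{-1}}\ge0.39\eta$.

Introducing the multiplier $t/2$ does not lower $W$. By (15), doubling it raises $W$ by at least $2\cdot0.39\,\eta\ln2\ge\eta/2$. Altogether, $\Pi$ grows by at least

$$\frac\eta2-2\eta^2-\frac\eta{100}>\frac1{50}.$$

With (14), this proves the bound on $k$.

*The cost.* We have $\|\xi\|\le k$. The fixed-point equation gives $\|\bar C\|^{1/2}\le1+\sum\mu_l$, so $1+\sum\mu_l\le2^k$ by induction. Hence $e^{-k}I\preceq C(\mu)\preceq2^kI$. Started at $v=\mu$, the fixed-point iteration thus needs $O(\ln(2+km))$ steps, each costing $O((k+m)m^2)$ operations. The remaining work is $O((|J|+k+m)m^2)$. □
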